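# A Short Proof of the Error Bound for Zero-Order Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The zero-order robust optimization (zoRO) algorithm computes feasible approximate solutions to nonlinear programs with ellipsoidal uncertainty sets. The main theorem of Zanelli, Frey, Messerer and Diehl (2021) describes these solutions for a small uncertainty level $\sigma$. It concerns smooth problems whose uncertainty propagation matrix is invertible and whose optimality conditions are strongly regular at $\sigma=0$. For such problems, the zoRO solution exists, is locally unique and Lipschitz in $\sigma$, and lies within $O(\sigma)$ of the exact solution. We give a simpler proof. A single substitution turns the zoRO conditions into a system that coincides with the exact one at $\sigma=0$, so that the two solutions are Lipschitz curves through the same point. The argument is self-contained apart from Banach's fixed-point theorem and does not require strict complementarity.

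*Keywords:* model predictive control, robust optimization, generalized equations

## 1. INTRODUCTION

Robust nonlinear model predictive control often represents uncertainty by ellipsoids around a nominal trajectory (Houska, 2011). Treating their shape matrices as decision variables makes the number of states quadratic in the nominal state dimension. The zoRO algorithm of Zanelli et al. (2021) avoids this cost by dropping the derivatives of the ellipsoid dynamics with respect to the nominal variables. Its limit points are feasible, but in general not stationary. The main result on their accuracy is Theorem 5 of that paper: near a strongly regular solution of a smooth problem with invertible uncertainty propagation, the primal-dual error is of first order in the uncertainty level $\sigma$.

The difficulty is that the neglected term is not a small perturbation of the optimality conditions. It has no factor $\sigma$, and its Jacobian need not be small at the nominal solution. Regularity of the exact conditions therefore does not immediately pass to the inexact ones.

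### 1.1 Contribution and related work

We prove the theorem by removing this difficulty before making any estimate. One row of the optimality conditions expresses the multiplier in the neglected term as $\sigma$ times a Lipschitz function. After this expression is substituted, the exact and inexact systems both have the form "nominal system plus $\sigma$ times a Lipschitz function". The bound is then the triangle inequality.

The proof in (Zanelli et al., 2021) introduces an auxiliary equation with an additional vector parameter and uses the perturbation theorem of Robinson (1980). It identifies the zoRO solution with the auxiliary solution at a parameter that depends on the zoRO solution itself. It then combines Lipschitz estimates with bounds on a multiplier and on the neglected term. We need neither the additional parameter, nor the implicit identification, nor these two bounds. The substitution also gives the existence, local uniqueness and Lipschitz continuity of the zoRO solution, which are stated there but not separately derived. Of Robinson's theorem we use only a simple special case, which we prove in full by his contraction argument (see also Dontchev and Rockafellar, 2014).

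We know of no other proof of the theorem. The closest later works consider variants with fixed back-offs. Gao et al. (2023, eq. (13)) write down the neglected gradient after eliminating the ellipsoids. Messerer et al. (2025, eq. (22)) interpret it, at a given stationary point, as a cost perturbation with a factor $\sigma$. Both refer to (Zanelli et al., 2021) for the error analysis. Solving for the multiplier is the usual adjoint computation, cf. (Feng et al., 2020). Our contribution is to make this substitution in the equation itself, before any solution is known to exist. Convergence of the iterates is a separate question, treated in (Zanelli et al., 2021, Theorem 9) and (Lahr et al., 2023), and is not considered here.

### 1.2 Notation

Norms are Euclidean, $\mathcal B(z,r)$ is a closed ball, $(x,y)$ stacks two column vectors, and $\nabla$ denotes the transposed Jacobian. The normal cone to a convex set $K$ at $z$ is $\mathcal N_K(z)$, and it is empty for $z\notin K$. Consider an inclusion with parameter $\sigma$ that is solved by $z_0$ at $\sigma=0$. A *single-valued localization* of its solution map at $z_0$ is a function $z(\sigma)$, defined for small $|\sigma|$, whose value is the only solution in a fixed neighborhood of $z_0$. In particular, $z(0)=z_0$.

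## 2. ROBUST OPTIMIZATION WITH ELLIPSOIDAL UNCERTAINTY SETS

We work with the general program (21) of Zanelli et al. (2021):

$$
\begin{aligned}
\min_{y,Q}\quad & f(y)\\
\text{s.t.}\quad & g(y)=0,\\
& h(y)\le 0,\\
& c(y,Q):=A(y)Q-b(y)=0,\\
& \hat h(y)+\sigma\beta(y,Q)\le 0 .
\end{aligned}
\tag{1}
$$

Here $y$ collects the nominal variables, $\sigma^2Q$ is the vectorized shape matrix of the uncertainty, and the square matrix $A(y)$ describes its propagation. We write $\hat h(y)$ and $\beta$ for the functions called $\hat h(y,0)$ and $\hat h_{\rm back}$ in that paper. The square-root form of the back-off $\beta$ plays no role below.

Let $\lambda,\mu,\nu,\eta$ be the multipliers of the four constraints, let $z=(y,Q,\lambda,\mu,\nu,\eta)$, and let $K=\{z:\mu\ge0,\ \eta\ge0\}$. The first-order optimality conditions of (1) are

$$
0\in F_0(z)+\sigma F_1(z)+\mathcal N_K(z),
\tag{2}
$$

where, with arguments omitted,

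$$
F_0:=\begin{bmatrix}
\nabla f+\nabla g\,\lambda+\nabla h\,\mu+\nabla_yc\,\nu+\nabla\hat h\,\eta\\
A^\top\nu\\ -g\\ -h\\ -c\\ -\hat h
\end{bmatrix},
\qquad
F_1:=\begin{bmatrix}
\nabla_y\beta\,\eta\\ \nabla_Q\beta\,\eta\\ 0\\ 0\\ 0\\ -\beta
\end{bmatrix}.
$$

## 3. THE ZERO-ORDER SOLUTION

The zoRO algorithm is a sequential quadratic programming method that ignores the dependence on $y$ when it linearizes the uncertainty propagation. The uncertainty variables can then be eliminated from each subproblem by inverting $A(y)$. At convergence, (2) holds with the term $\nabla_yc\,\nu$ deleted:

$$
0\in F_0(z)+\sigma F_1(z)+\epsilon(z)+\mathcal N_K(z),
\qquad
\epsilon(z):=(-\nabla_yc\,\nu,\,0,\dots,0).
\tag{3}
$$

Inclusions (2) and (3) are (25) and (27) in (Zanelli et al., 2021).

### 3.1 Asymptotic analysis

Fix a solution $z_0$ of (2) at $\sigma=0$, with primal part $(y_0,Q_0)$.

*Assumption 1.* Near $(y_0,Q_0)$, the functions $f,g,h,\hat h,A,b$ are twice continuously differentiable and $\beta$ has a Lipschitz gradient. The matrix $A(y_0)$ is invertible.

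*Assumption 2.* At $\sigma=0$, inclusion (2) is strongly regular at $z_0$ with constant $\gamma>0$ (Robinson, 1980). That is, with $L(z):=F_0(z_0)+\nabla F_0(z_0)^\top(z-z_0)$, there are neighborhoods $U$ of $z_0$ and $V$ of $0$ such that, for each $\delta\in V$,

$$
\delta\in L(z)+\mathcal N_K(z)
\tag{4}
$$

has exactly one solution $S(\delta)$ in $U$, and $S$ is $\gamma$-Lipschitz.

*Remark 3.* Assumption 2 is the regularity hypothesis of the original theorem (Assumption 4 there). Assumption 1 spells out its standing conventions. The smoothness is implicit in its use of Robinson's theory. Invertibility of $A$ is assumed before its equation (18) in order to define the algorithm. It is automatic in optimal control, where $A$ is block triangular with identity diagonal blocks, and Section 3.2 shows that it cannot be omitted.

The following lemma is classical and uses nothing about zoRO.

*Lemma 4.* Let $F_0$ be continuously differentiable near $z_0$, let Assumption 2 hold, and let $G$ be Lipschitz near $z_0$. Then the solution map of

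$$
0\in F_0(z)+\sigma G(z)+\mathcal N_K(z)
\tag{5}
$$

has a single-valued Lipschitz localization at $z_0$.

**Proof.** The remainder $R:=L-F_0$ and its derivative vanish at $z_0$. Hence we can choose $0<r\le\frac12$ and $M>0$ such that $B:=\mathcal B(z_0,r)\subseteq U$, $\mathcal B(0,r/\gamma)\subseteq V$, and, on $B$, the map $R$ is $\frac1{4\gamma}$-Lipschitz while $G$ is $M$-Lipschitz and bounded by $M$.

For $|\sigma|\le r/(2\gamma M)$ and $z\in B$, we have $\|R(z)-\sigma G(z)\|\le r/\gamma$. Since $S(0)=z_0$, the map

$$
T_\sigma(z):=S\big(R(z)-\sigma G(z)\big)
$$

sends $B$ into $B$. By (4), its fixed points are exactly the solutions of (5) in $B$. For $\sigma,\tau$ in this range and $z,w\in B$,

$$
\|T_\sigma(z)-T_\tau(w)\|\le\big(\tfrac14+\gamma M|\sigma|\big)\|z-w\|+\gamma M|\sigma-\tau|
\le\tfrac12\|z-w\|+\gamma M|\sigma-\tau| .
$$

Taking $\tau=\sigma$, Banach's theorem gives a unique fixed point $z(\sigma)$. Taking $z=z(\sigma)$ and $w=z(\tau)$ gives $\|z(\sigma)-z(\tau)\|\le2\gamma M|\sigma-\tau|$. □

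*Theorem 5* (Zanelli et al., 2021). Under Assumptions 1 and 2, the solution maps of (2) and (3) have single-valued Lipschitz localizations $\bar z$ and $\tilde z$ at $z_0$, and

$$
\|\tilde z(\sigma)-\bar z(\sigma)\|=O(|\sigma|)\qquad\text{as }\sigma\to0 .
$$

**Proof.** Since $K$ does not restrict $Q$, the second block row of (3) is the equation $A^\top\nu+\sigma\nabla_Q\beta\,\eta=0$. Near $z_0$ it gives $\nu=-\sigma A^{-\top}\nabla_Q\beta\,\eta$, and therefore

$$
\epsilon(z)=\sigma e(z),\qquad e(z):=\big(\nabla_yc\,A^{-\top}\nabla_Q\beta\,\eta,\ 0,\dots,0\big).
$$

Replacing $\epsilon$ by $\sigma e$ in (3) leaves the second block row unchanged, so the replacement is reversible. Near $z_0$, (3) is thus equivalent to (5) with $G=F_1+e$, while (2) is (5) with $G=F_1$. Both choices of $G$ are Lipschitz near $z_0$ by Assumption 1. Lemma 4 gives the Lipschitz localizations, with $\tilde z(0)=\bar z(0)=z_0$, and so

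$$
\|\tilde z(\sigma)-\bar z(\sigma)\|\le\|\tilde z(\sigma)-z_0\|+\|\bar z(\sigma)-z_0\|=O(|\sigma|).\qquad\square
$$

*Remark 6.* The original proof uses $\tilde\nu(0)=0$, which is the second block row at $\sigma=0$. Using that row for every $\sigma$ is what makes the argument work. Strong regularity and a perturbation linear in a multiplier that vanishes at $\sigma=0$ would not suffice alone. For example, the scalar equation $\nu-\sigma=0$ is strongly regular, but after adding $\epsilon=-\nu$ it has no solution for $\sigma\ne0$.

*Remark 7.* The implementation of Frey et al. (2024) also neglects $\nabla_y\beta$. Deleting $\sigma\nabla_y\beta\,\eta$ from the first row of (3) only changes $G$, so Theorem 5 holds for the resulting inclusion with the same proof.

### 3.2 Illustrative examples

In both examples, $g$ and $h$ are absent and $z=(y_1,y_2,Q,\nu,\eta)\in\mathbb R^5$.

*The order is sharp.* Consider

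$$
\min_{y,Q}\ -y_1+\tfrac12y_2^2\quad\text{s.t.}\quad Q-(1+y_2)^2=0,\quad y_1+\sigma\sqrt Q\le0 .
$$

Here $A=1$, the point $z_0=(0,0,1,0,1)$ lies in the interior of $K$, and

$$
L(z_0+\Delta z)=(\Delta\eta,\ \Delta y_2-2\Delta\nu,\ \Delta\nu,\ 2\Delta y_2-\Delta Q,\ -\Delta y_1)
$$

is invertible. Both assumptions therefore hold. Substitution into (2) and (3) verifies that

$$
\bar z(\sigma)=\Big(\sigma^2-\sigma,\ -\sigma,\ (1-\sigma)^2,\ -\tfrac{\sigma}{2(1-\sigma)},\ 1\Big),
\qquad
\tilde z(\sigma)=\big(-\sigma,\ 0,\ 1,\ -\tfrac\sigma2,\ 1\big).
$$

The second components differ by exactly $|\sigma|$.

*Invertibility is needed.* Consider

$$
\min_{y,Q}\ y_2\quad\text{s.t.}\quad y_1Q-y_1-y_2=0,\quad -1+\sigma\sqrt Q\le0
$$

at the saddle point $z_0=(0,0,1,1,0)$, where $A(y_0)=0$. We have

$$
L(z_0+\Delta z)=(\Delta Q,\ -\Delta\nu,\ \Delta y_1,\ \Delta y_2,\ 1).
$$

For $\|\delta\|<1$, the last row of (4) forces $\eta=0$, and the other rows determine the remaining variables as affine functions of $\delta$. Thus Assumption 2 holds. However, the $y_2$-row of (3) reads $1=0$, so (3) has no solution.

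## 4. CONCLUSIONS

For smooth problems with an invertible propagation matrix, the zoRO conditions can be rewritten so that they differ from the exact optimality conditions by $\sigma$ times a Lipschitz function. Under strong regularity at $\sigma=0$, this one observation yields the whole theorem of Zanelli et al. (2021): local existence, uniqueness and Lipschitz continuity of the zoRO solution, and the $O(\sigma)$ error bound. The order of the bound cannot be improved in general.
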